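# Near-Maximum Guarantee Regions for Convex Faithful Sets, and the Price of the Anchor

Claude

*Autonomous unpublished manuscript*

## Abstract

A guarantee region for a local explanation is an axis-aligned box in which a surrogate matches the predictive model on at least a fraction $\rho$ of the volume. This fraction is called the purity. We study how to find the largest such box when the faithful points form a convex set that contains a known small cube around the anchor point. If the box need not contain the anchor, we give a fully polynomial randomized approximation scheme for every fixed $\rho<1$, with no loss of purity. The scheme also finds a near-maximum anchor box when the set is monotone or symmetric about the anchor. For general convex sets, we show that containing the anchor is exponentially expensive. Matching the best anchor box of purity $\rho$ with one of purity $\rho'\ge1/2$, where $1-\rho'\ge2(1-\rho)$, takes $\exp(\Theta(D\frac{1-\rho}{1-\rho'}))$ evaluations in dimension $D$, up to polynomial factors. At fixed purities below one, the anchored problem is NP-hard even for explicit polytopes.

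## 1 Introduction

A local surrogate model is useful only where it agrees with the model it explains. Havasi, Parbhoo and Doshi-Velez (2024) describe this area by an anchor box of prescribed purity, and ask for the box of largest volume. They prove an exponential lower bound at $\rho=1$ and give a divide-and-conquer method whose output is statistically certified to be pure.

That certificate says nothing about size, and the shortfall can be large. On their 30-dimensional benchmark, the method reaches volume $10^{23.9}$, while the optimum at $\rho=0.99$ is $10^{33.6}$. The method avoids every unfaithful point it sees, whereas the best box spends its whole error allowance. The faithful set in this benchmark is convex, so their lower bound, which uses non-convex sets, does not explain the gap.

We determine when the gap can be closed for convex faithful sets with a known margin around the anchor.

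1. Without the anchor constraint, the largest box of purity $\rho<1$ can be approximated to within a factor $1-\gamma$ in polynomial time (Theorem 3.6).
2. With the anchor constraint, the same holds for monotone or symmetric sets. For any convex set and $\rho>1/2$, we can match the best box centered at the anchor while doubling the error rate (Corollary 4.1).
3. Matching the best of all anchor boxes in polynomial time requires inflating the error rate by a factor of order $D/\log D$, and this factor suffices. Here the target purity is a constant in $[1/2,1)$. Theorems 3.2 and 3.4 give the full trade-off.

## 2 Related Works

**Regions for local explanations.** Ribeiro et al. (2018) introduced anchors for categorical features, and Havasi et al. (2024) adapted them to continuous ones. Dhurandhar et al. (2024) certify the largest cube centered at an example, which is a search over one width. We optimize all $2D$ bounds and compare against the optimum at $\rho<1$. Our lower bound hides a small set of coordinates, as lower bounds for Boolean certificates do (Gupta and Manoj, 2023). The new step is to force this sparsity inside a convex set.

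**Inscribed boxes and chance constraints.** At $\rho=1$, the largest box in an explicit polytope solves a convex program (Bemporad et al., 2004). At $\rho<1$, purity is a chance constraint. It is log-concave in the position of the box (Prékopa, 1973), but not jointly in its position and widths. The scenario method of Calafiore and Campi (2005) replaces it by sampled constraints. Theorem 3.4 is that method with restarts. Our contribution there is the matching lower bound.

**Concavity under dilation.** Our scheme uses an inequality of the type introduced by Cordero-Erausquin et al. (2004), stated as Lemma 3.5. For symmetric sets it follows from the logarithmic Brunn–Minkowski inequality (Saroglou, 2015; OpenAI, 2026). Liu et al. (2026) carry OpenAI's calculation over to centered bodies. Ammari (2026) shows that optimizing over translations restores concavity for Gaussian measure, and arXiv:2612.29265 gives a related theorem for Rényi entropies. We do not claim the lemma as a contribution. Appendix B proves the form we need by OpenAI's method.

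## 3 Anchor Boxes with Volume Guarantees

**Notation and Setting.** Let $e(x)=1$ if the model $f$ and surrogate $g$ satisfy $|f(x)-g(x)|<\epsilon$, and $e(x)=0$ otherwise. Rescale the features so that the bounding box is $\Omega=[0,1]^D$. The faithful set is $K=\{x\in\Omega:e(x)=1\}$. A box $\mathbb A$ has volume $|\mathbb A|$ and purity $|K\cap\mathbb A|/|\mathbb A|$.

Throughout, we assume that **$K$ is convex and contains $x^*+[-r,r]^D$**, where the anchor $x^*$ and the margin $r$ are given. Convexity holds, for example, when $f$ is convex or concave and $g$ is its tangent plane at $x^*$. The boundary of $K$ has volume zero, so we treat $K$ as closed. Algorithms access $K$ by evaluating $e$, and time counts evaluations and arithmetic operations. We write $R=D\log(1/r)$ and take $\gamma,\delta\in(0,1)$.

### 3.1 The Computational Challenge: The Anchor Costs Exponentially Many Evaluations

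**Definition 3.1 (Optimal volumes).** $V_{\rm free}(\rho)$ is the largest volume of a box in $\Omega$ with purity at least $\rho$. $V_{\rm anchor}(\rho)$ is the same maximum over anchor boxes, that is, boxes containing $x^*$.

We allow an algorithm to return purity $\rho'\le\rho$ while competing with $V_{\rm anchor}(\rho)$. The difficulty is governed by
$$\kappa=D\,\frac{1-\rho}{1-\rho'}.$$

**Theorem 3.2.** *Let $1/2\le\rho'\le\rho<1$ and $\kappa\ge2000$. Suppose that, for every convex $K$ with margin $(1-\rho)^4/D^6$, a randomized algorithm returns with probability at least $2/3$ an anchor box of purity at least $\rho'$ and volume at least $2^{-D}V_{\rm anchor}(\rho)$. Then it needs at least $\frac13\,2^{\lfloor\kappa/2000\rfloor}$ evaluations in the worst case.*

**Theorem 3.3.** *Fix rationals $0<\rho'\le\rho<1$. Given a number $v$ and the inequalities of a polytope $K$ with inverse-polynomial margin, it is NP-hard to distinguish $V_{\rm anchor}(\rho)\ge v$ from $V_{\rm anchor}(\rho')<2^{-D}v$.*

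Proofs: see Appendix A.2.

Both proofs use a planar cone slightly narrower than a quadrant, with its apex next to the anchor. A rectangle containing the anchor loses a fixed fraction of its area to the outside of the cone, unless the rectangle is tiny. Opening up a pair of features therefore carries a fixed charge in purity. Choosing which pairs to open is a hitting set problem.

The exponent in Theorem 3.2 is attained by sampling.

**Theorem 3.4.** *Let $1/2\le\rho'<\rho\le1$ with $1-\rho'\ge2(1-\rho)$. For convex $K$ with margin $r$, an anchor box of purity at least $\rho'$ and volume at least $(1-\gamma)V_{\rm anchor}(\rho)$ can be found with probability $1-\delta$ in time*
$$\exp(96\kappa)\cdot\mathrm{poly}\big(D,\log\tfrac1r,\tfrac1{1-\rho'},\log\tfrac1\gamma,\log\tfrac1\delta\big).$$

Proof: see Appendix A.3.

### 3.2 A Polynomial-Time Algorithm for Finding Near-Maximum Boxes

**Overview.** We separate the shape of a box from its position. Let $p(c,t)$ be the purity of the box with center $c$ and widths $w_d=\exp(t_d)$. Define
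$$S(t)=\sum_d t_d,\qquad G(t)=\log\max_c\,p(c,t).$$
The task is to maximize $S(t)$ subject to $G(t)\ge\log\rho$.

**Lemma 3.5.** *For every convex body $K$, the function $G$ is concave on $\mathbb R^D$.*

Proof: see Appendix B.

**Evaluating $G$.** The function $G$ is a maximum of probabilities that may be exponentially small. We obtain it from a single volume computation. For $t\le0$ and an integer $M$, let
$$K_t=\{(c,\xi^1,\dots,\xi^M):\ \xi^j\in[-\tfrac12,\tfrac12]^D,\ c+w\circ\xi^j\in K\text{ for all }j\},$$
where $\circ$ is the coordinatewise product. This set is convex, and its volume is $\int p(c,t)^M\,dc$. For polynomially large $M$, the number $\frac1M\log|K_t|$ approximates $G(t)$, and a random point of $K_t$ supplies a nearly optimal center. Replicating noise in this way is a known device in simulation (Doucet et al., 2002).

**Algorithm 1** $\mathsf{FindBox}(\rho,\gamma)$

1. Set $b=\log(1/\rho)$, $\lambda=\gamma/(2R)$ and $\Lambda=2(R+1)/(\lambda b)$.
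2. By stochastic gradient ascent, find $\hat t\in[-R,0]^D$ that maximizes, to within $\gamma/2$,
$$J(t)=S(t)+\Lambda\min\{0,\ G(t)+(1-\lambda)b\}.$$
3. Sample from $K_{\hat t}$ to obtain $\hat c$ with $\log p(\hat c,\hat t)\ge G(\hat t)-\lambda b/2$.
4. Slide the box $(\hat c,\hat t)$ the shortest distance into $\Omega$ and return it.

**Theorem 3.6.** *Let $0<\rho<1$, and let $K$ be convex with margin $r$. With probability $1-\delta$, Algorithm 1 returns a box in $\Omega$ of purity at least $\rho$ and volume at least $(1-\gamma)V_{\rm free}(\rho)$. The box need not contain $x^*$. The running time is*
$$\mathrm{poly}\big(D,\log\tfrac1r,\tfrac1{1-\rho},\tfrac1\gamma,\log\tfrac1\delta\big).$$

Proof: see Appendix A.4.

## 4 Results and Discussion

### 4.1 Recovering the anchor

Call $K$ *monotone* if moving any one feature of a faithful point towards its anchor value keeps the point faithful. Call it *symmetric* if $K=2x^*-K$.

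**Corollary 4.1.** *Under the assumptions of Theorem 3.6, and with its time and success probability:*

*(a) If $K$ is monotone or symmetric, one can find an anchor box of purity at least $\rho$ and volume at least $(1-\gamma)V_{\rm anchor}(\rho)$.*

*(b) If $\rho>1/2$, one can find an anchor box of purity at least $2\rho-1$ whose volume is at least $1-\gamma$ times that of every box in $\Omega$ centered at $x^*$ with purity at least $\rho$.*

Proof: see Appendix A.5.

Additive models with convex components have monotone faithful sets under their tangent surrogates. The benchmark $\sum_{i\le D/2}|x_i|<D/4$ of Havasi et al. is convex and monotone about the origin. Part (a) therefore approximates its optimum at $\rho=0.99$ to any desired accuracy.

### 4.2 Recognizing an optimal box

The purity of a face is the fraction of its $(D-1)$-dimensional volume that lies in $K$.

**Corollary 4.2.** *Let $K$ be convex, and let $\mathbb A$ have purity $p$. Suppose that each face of $\mathbb A$ meets $\partial K$ in a set of $(D-1)$-dimensional volume zero, and that all $2D$ faces have the same purity $\theta<p$. Then every box of larger volume has purity below $p$.*

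Proof: see Appendix A.5.

If such a box lies in $\Omega$ and contains $x^*$, it is a maximum anchor box at purity $p$. Artstein-Avidan and Katzin (2016) derive an analogous balance condition as a necessary condition for ellipsoids.

## 5 Conclusions

For convex faithful sets with a known margin, near-maximum boxes of fixed purity $\rho<1$ can be found in polynomial time. Requiring the box to contain the anchor is free for monotone or symmetric sets and exponentially expensive in general.

Our algorithms do not cover non-convex sets. Their polynomial running times have high degree, and we have not tested them experimentally. We do not know whether the doubled error rate in Corollary 4.1(b) is necessary.

## A Theoretical results

### A.1 Standard tools

**(T1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).

**(T2)** Let a convex body be given by a membership oracle, an inner ball and an outer ball. The following tasks take time polynomial in the dimension, the logarithm of the ratio of radii, and $\log(1/\beta)$:

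- estimating its volume within a factor 2, with failure probability $\beta$ (Dyer et al., 1991);
- sampling from it within total variation distance $\beta$ (Lovász and Vempala, 2006);
- maximizing an efficiently computable concave function on it to accuracy $\beta$ (Grötschel et al., 1988). Here the time is also polynomial in the logarithm of the Lipschitz constant.

**(T3)** Maximize a continuous, strictly concave function on a compact convex subset of $\mathbb R^n$, subject to $N$ i.i.d. closed convex constraints that are always jointly feasible. The solution violates a fresh constraint with probability at most $(n+1)/(N+1)$, taken over all $N+1$ constraints (Calafiore and Campi, 2005, in epigraph form).

**(T4)** For every constant $C\ge1$, it is NP-hard to distinguish set families with a hitting set of size at most $k$ from those with none of size at most $Ck$ (Raz and Safra, 1997).

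### A.2 Proofs of Theorems 3.2 and 3.3

In this subsection the bounding box is $[-1,1]^D$ and $x^*=0$. Rescaling to $[0,1]^D$ halves the margin and preserves purities and volume ratios.

Let $\mathcal T$ be a nonempty family of nonempty subsets of $\{1,\dots,m\}$, whose smallest hitting set has size $\nu$. Let $D\ge10m$ and $0<q\le1/2$, and put
$$n=D-2m,\qquad r=\Big(\frac{q^2}{48m}\Big)^2,\qquad v=r^{2m}q^n.$$
Name the features $s_j,y_j$ for $j\le m$ and $z_i$ for $i\le n$. Let $K(\mathcal T)$ consist of the points of $[-r,1]^D$ that satisfy
$$qs_j-y_j\le2r,\qquad qy_j-s_j\le2r\qquad(j\le m),\tag{1}$$
$$z_i-\sum_{j\in T}s_j\le(m+1)r\qquad(i\le n,\ T\in\mathcal T).\tag{2}$$
This polytope contains $[-r,r]^D$. Up to its boundary, it is the faithful set of $g=0$ when $f$ is $\epsilon$ times its gauge function. The arguments below are unchanged if all inequalities are made strict.

**Lemma A.1.** *(i) Some anchor box has volume at least $v$ and purity at least $1-2q\nu$.*

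*(ii) If $\rho'>\exp(-q\nu/12)$ and $\rho'\ge2^{-D/2}$, then every anchor box of purity at least $\rho'$ has volume below $2^{-D}v$.*

*Proof.* (i) Take a smallest hitting set $H$. Give $(s_j,y_j)$ the range $[0,1]^2$ for $j\in H$ and $[0,r]^2$ otherwise. Give each $z_i$ the range $[0,q]$. The volume is at least $v$. A point of this box satisfies (1) and (2) whenever $s_j,y_j\ge q$ for all $j\in H$. This event has probability at least $1-2q\nu$.

(ii) Let $\mathbb A$ be an anchor box of purity at least $\rho'$, and put $\sigma=8r/q$. Call $j$ *open* if the upper bound of $s_j$ or of $y_j$ exceeds $\sigma$.

We claim that an open pair is outside $[-r,1]^2$ or violates (1) with probability at least $q/12$. Discarding the points outside $[-r,1]^2$ only lowers this probability, so assume both lower bounds lie in $[-r,0]$. By symmetry, assume that the upper bound $u>\sigma$ of $s_j$ is at least that of $y_j$. Then
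$$\mathbb P(s_j>u/2)\ge\frac{u/2}{u+r}\ge\frac13,\qquad \mathbb P(y_j\le qu/4)\ge\frac q4.$$
The second bound uses that the range of $y_j$ contains $0$. When both independent events occur, $qs_j-y_j>qu/4>2r$. This proves the claim.

Distinct pairs are independent. If the open indices formed a hitting set, the purity would be at most $(1-q/12)^\nu<\rho'$. Hence some $T\in\mathcal T$ contains no open index. By (2), each $z_i$ is confined on $K\cap\mathbb A$ to an interval of length
$$(m+2)r+m\sigma\le3m\sigma=q\sqrt r/2.$$
Thus $\rho'|\mathbb A|\le2^{2m}(q\sqrt r/2)^n$. Using $n\ge0.8D$, $2m\le0.2D$ and $r<2^{-5}$, we get
$$\frac{|\mathbb A|}{v}\le\frac{2^{2m-n}}{\rho'}\,r^{n/2-2m}\le r^{D/5}<2^{-D}.\qquad\square$$

**Proof of Theorem 3.2.** Set $k=\lfloor\kappa/2000\rfloor$, $m=2\lfloor D/20\rfloor$ and $q=(1-\rho)/(2k)$. Since $D\ge\kappa\ge2000$, we have $1\le k\le D/20\le m\le D/10$. Also $q\ge1000(1-\rho)/D$, so $r/2\ge(1-\rho)^4/D^6$.

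Let $\mathcal T_0$ contain all sets of size $m/2$. Its hitting sets have more than $m/2$ elements, and
$$\exp(-qm/24)\le\exp(-2(1-\rho'))\le\rho'.$$
By Lemma A.1(ii), the output on $K(\mathcal T_0)$ has volume below $2^{-D}v$ with probability at least $2/3$.

Now draw a uniformly random set $H$ of size $k$, and let $\mathcal T_H$ contain the members of $\mathcal T_0$ that meet $H$. By Lemma A.1(i), $V_{\rm anchor}(\rho)\ge v$ for $K(\mathcal T_H)$. The output on this instance therefore has volume at least $2^{-D}v$ with probability at least $2/3$.

For a point $x$, let $T(x)$ index its $m/2$ smallest $s$-coordinates, with ties broken by index. This set gives the tightest constraint in (2). The two instances therefore agree at $x$ unless $T(x)\cap H=\emptyset$, which has probability at most $2^{-k}$.

Fix the random choices of the algorithm and consider its $Q$ queries on $K(\mathcal T_0)$. These do not depend on $H$, so the two runs differ with probability at most $Q2^{-k}$. The previous paragraphs show that this probability is at least $1/3$. $\square$

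**Proof of Theorem 3.3.** Take an instance $(\mathcal T,k)$ of (T4) with $C=24\log(1/\rho')/(1-\rho)$. Set $D=10m$ and $q=(1-\rho)/(2k)$, padding with unused elements so that $\rho'\ge2^{-D/2}$. The polytope $K(\mathcal T)$ has polynomial description length and inverse-polynomial margin. If $\nu\le k$, Lemma A.1(i) gives $V_{\rm anchor}(\rho)\ge v$. If $\nu>Ck$, then $\exp(-q\nu/12)<\rho'$, and Lemma A.1(ii) applies. $\square$

### A.3 Proof of Theorem 3.4

Let $\Delta=\rho-\rho'$ and $N=\lceil24D/\Delta\rceil$. Write an anchor box as $[x^*-a,\,x^*+a']$ with $0\le a\le x^*$ and $0\le a'\le1-x^*$. One trial draws $\xi^1,\dots,\xi^N$ uniformly from $[0,1]^D$ and solves
$$\max\ \sum_d\log(a_d+a'_d)-\frac{\gamma}{4D}\big(\|a\|^2+\|a'\|^2\big)\quad\text{s.t.}\quad x^*-a+(a+a')\circ\xi^j\in K\ \text{ for all } j.$$

The feasible set is convex and contains $[0,r]^{2D}$. The quadratic penalty lies in $[0,\gamma/2]$. Comparing with $a=a'=(r,\dots,r)$ shows that every width of the solution is at least $\exp(-R-1)$, so we may add this constraint.

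The objective is strongly concave. By (T2), its maximizer can be computed to any polynomial number of bits in polynomial time. We take enough bits that the computed anchor box differs from the exact one by at most $\Delta/4$ in purity and $\gamma/2$ in log-volume.

Fix an optimal anchor box of purity at least $\rho$, and let $\Xi$ be the set of $\xi$ that it maps into $K$. With probability at least $\rho^N$, all samples lie in $\Xi$. Condition on this event.

The optimal box is then feasible, so the computed box has volume at least $\exp(-\gamma)V_{\rm anchor}(\rho)$. The samples are i.i.d. uniform on $\Xi$. By (T3), the exact solution fails on an expected fraction at most $(2D+1)/(N+1)\le\Delta/8$ of $\Xi$. With probability at least $1/2$ this fraction is at most $\Delta/4$, and then the computed box has purity at least $\rho-\Delta/2$.

Run $\lceil2\rho^{-N}\log(2/\delta)\rceil$ trials. Estimate every purity to within $\Delta/4$ by sampling, with total failure probability $\delta/2$. Return the largest box whose estimate is at least $\rho-3\Delta/4$. With probability $1-\delta$, it has the required purity and volume.

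Finally, $\Delta\ge(1-\rho')/2$ and $\log(1/\rho)\le2(1-\rho)$ give $\rho^{-N}\le\exp(96\kappa+1)$. $\square$

### A.4 Proof of Theorem 3.6

**Lemma A.2.** *Given $t\le0$ and $\eta,\beta\in(0,1)$, one can estimate $G(t)$ to within $\eta$, and one can find $c$ with $\log p(c,t)\ge G(t)-\eta$. Each task fails with probability at most $\beta$ and takes time $\mathrm{poly}(D,\log\frac1r,\frac1\eta,\log\frac1\beta)$.*

*Proof.* Membership in $K_t$ costs $M$ evaluations. The body contains the cube of half-width $r/2$ around $(x^*,0,\dots,0)$, and its $c$-coordinates lie in $[-\frac12,\frac32]^D$. So (T2) applies.

Let $c^*$ attain $p^*=\max_cp(c,t)$. Every $c'\in x^*+[-\frac r2,\frac r2]^D$ has $p(c',t)\ge r^D$. By (T1), the point $c=(1-\frac1M)c^*+\frac1Mc'$ satisfies $p(c,t)^M\ge(p^*)^Mr^D$. These points fill a volume $(r/M)^D$. Hence
$$(r^2/M)^D\le\frac{|K_t|}{(p^*)^M}\le2^D.$$

Choose a polynomially large $M$ with $\eta M\ge2D\log(2M/r^2)+\log(2/\beta)$. A factor-2 estimate of $|K_t|$ then determines $G(t)$ to within $\eta$. A uniform point of $K_t$ has $p(c,t)<\exp(-\eta)p^*$ with probability at most $\exp(-\eta M)(2M/r^2)^D\le\beta/2$. Sampling within total variation distance $\beta/2$ completes the proof. $\square$

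**Regularity of $J$.** The function $G+S$ is nondecreasing in each coordinate, since enlarging a box enlarges its overlap with $K$. If a box is cut into $n$ equal slices along feature $d$, one slice is at least as pure as the whole. So lowering $t_d$ by $\log n$ does not decrease $G$. By Lemma 3.5, lowering it by any amount does not decrease $G$.

It follows that $G$ is 1-Lipschitz in each coordinate. Thus $J$ is concave and $\ell$-Lipschitz in each coordinate, with $\ell=1+\Lambda$.

**Implementing Step 2.** For $h\in(0,1)$ and $U$ uniform on $[0,1]^D$, let $J_h(t)=\mathbb EJ(t-hU)$. This function is concave and within $\ell hD$ of $J$. If $U^{d,a}$ denotes $U$ with coordinate $d$ set to $a$, then
$$\partial_dJ_h(t)=\tfrac1h\,\mathbb E\big[J(t-hU^{d,0})-J(t-hU^{d,1})\big].$$
Use Lemma A.2 to evaluate $J$ to within $h^2$. One draw of $U$ then gives a vector of norm at most $3\ell\sqrt D$ that is within $2h$, in each coordinate, of an unbiased gradient estimate.

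The domain $[-R,0]^D$ has diameter $R\sqrt D$. The standard bound for projected stochastic gradient ascent (Nemirovski et al., 2009) shows that the average $\bar t$ of $N$ iterates satisfies
$$\mathbb E[\max J-J(\bar t)]\le\frac{3\ell RD}{\sqrt N}+2hRD+2\ell hD.$$
The last two terms account for the gradient error and the smoothing. Since $b\ge1-\rho$, polynomial values of $N$ and $1/h$ make this bound at most $\gamma/8$.

A run then has gap at most $\gamma/4$ with probability at least $1/2$. Repeat $\lceil\log_2(2/\delta)\rceil$ times and select the best run, using estimates accurate to $\gamma/8$. This gives gap at most $\gamma/2$ with probability $1-\delta/2$. Choose $\beta$ so that all calls to Lemma A.2, including Step 3, together fail with probability at most $\delta/2$.

**Correctness.** Let $t^*$ be the log-widths of an optimal box, and put $S^*=S(t^*)$. The point $t^\circ=(\log r,\dots,\log r)$ has $G(t^\circ)=0$ and $S(t^\circ)=-R$. Hence $-R\le S^*\le0$, and $t^*$ lies in the domain.

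Since $r\le1/2$, we have $\lambda<1$. At $t=(1-\lambda)t^*+\lambda t^\circ$, concavity gives $G(t)\ge-(1-\lambda)b$. Therefore $J(t)=S(t)\ge S^*-\gamma/2$, and so $J(\hat t)\ge S^*-\gamma$.

The penalty term is nonpositive, so $S(\hat t)\ge S^*-\gamma$. This is the volume guarantee. Since $S(\hat t)\le0$, the penalty term is at least $-R-1$, which gives
$$G(\hat t)\ge-(1-\lambda)b-\frac{R+1}{\Lambda}=-b+\frac{\lambda b}{2}.$$
Step 3 thus yields purity at least $\rho$. All widths are at most 1, so Step 4 retains every point of the box that lies in $\Omega$ and cannot lower the purity. $\square$

### A.5 Proofs of the corollaries

**Corollary 4.1.** Suppose $K$ is monotone. If an interval of the returned box misses $x^*_d$, slide it until its nearer endpoint reaches $x^*_d$. Every point of the box moves towards $x^*_d$ without passing it, so the purity does not fall. Do this for each $d$.

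If $K$ is symmetric, then $p(\cdot,t)$ is log-concave and symmetric about $x^*$. It is therefore maximized at $x^*$, and we may take $\hat c=x^*$. Step 4 keeps $x^*$ in the box. In both cases $V_{\rm free}\ge V_{\rm anchor}$ proves (a).

For (b), the set $K'=K\cap(2x^*-K)$ is convex and symmetric, and has margin $r$. By a union bound, a centered box of purity $\rho$ for $K$ has purity at least $2\rho-1$ for $K'$. Apply (a) to $K'$ at that level. $\square$

**Corollary 4.2.** By (T1), $\log|K\cap[l,u]|$ is concave in the bounds $(l,u)$. The hypothesis on $\partial K$ makes the areas of the cross-sections continuous at the faces of $\mathbb A$. The partial derivatives in $u_d$ and $l_d$ therefore exist and equal $\pm\theta/(pw_d)$. A concave function with all partial derivatives at an interior point is differentiable there.

Write $\mathbb A$ as $(c,t)$. The gradient in $c$ vanishes, so $G(t)=\log p$. Each partial derivative of $\log p(c,\cdot)$ at $t$ equals $\theta/p-1$. Since $G\ge\log p(c,\cdot)$ with equality at $t$, every supergradient of $G$ at $t$ equals this gradient. Lemma 3.5 now gives, for all $t'$,
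$$G(t')\le\log p-(1-\theta/p)\big(S(t')-S(t)\big).\qquad\square$$

## B Concavity of the best purity

We prove Lemma 3.5. The test fields, tensor inequality and density argument in Steps 3–5 are those of OpenAI (2026). Notation is local to this appendix, and repeated indices are summed.

**Step 1: reduction to a variance bound.** We have $G=\log O-S$, where
$$O(t)=\sup_c\int F_0(x)\,F_1\big(\exp(-t)\circ(x-c)\big)\,dx,$$
and $F_0,F_1$ are the indicators of $K$ and of the centered unit cube.

Convolve each $F_i$ with the $N(0,\eta I)$ density and multiply by $\exp(-\eta|x|^2/2)$. These functions converge in $L^2$ as $\eta\to0$, so $O(t)$ converges by Cauchy–Schwarz. We may therefore assume $F_0=\exp(-V_0)$ and $F_1=\exp(-\Psi)$. Here $V_0$ and $\Psi$ are smooth, their Hessians lie between $\eta I$ and $(\eta+1/\eta)I$, and $\nabla^2\Psi$ is diagonal.

By (T1), the logarithm of the integral is strongly concave in $c$. Its maximizer $c(t)$ is thus unique and smooth. Fix a point $t$ and a direction, written as a diagonal matrix $T$.

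Translating either function leaves $O$ unchanged. After rescaling $\Psi$ and translating, we may assume that $t=0$, that $c(0)=0$, and that the probability measure $\mu\propto\exp(-V)$ with $V=V_0+\Psi$ has mean zero. Expectations are taken under $\mu$. Optimality of $c(0)$ gives
$$\mathbb E\nabla\Psi=0.\tag{3}$$

Let $X=Tx+\dot c$, where $\dot c$ is the derivative of $c(t)$ in the chosen direction, and let $F=X\cdot\nabla\Psi$. Differentiating twice and using (3), the second derivative of $\log O$ is nonpositive exactly when
$$\operatorname{Var}F\le\mathbb E[X\cdot\nabla^2\Psi\,X]+\mathbb E[T^2x\cdot\nabla\Psi].\tag{4}$$

**Step 2: moment coordinates.** Suppose $aI\preceq\nabla^2V\preceq bI$ with $a>0$. We construct a smooth $\varphi$ with $I/b\preceq\nabla^2\varphi\preceq I/a$ whose gradient pushes $\exp(-\varphi(z))\,dz$ to $\mu$.

As in Klartag (2014), we use the contraction theorem of Caffarelli (2000). It states that the Brenier map from $\exp(-U)$ to $\exp(-U')$ is $\sqrt{\alpha/\beta}$-Lipschitz when $\nabla^2U\preceq\alpha I$ and $\nabla^2U'\succeq\beta I$. By mollification it applies to $C^{1,1}$ potentials.

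Let $\mathcal U$ be the set of $C^{1,1}$ functions $U$ with $U(0)=0$, $\nabla U(0)=0$ and $I/b\preceq\nabla^2U\preceq I/a$. This set is convex, and compact under locally uniform convergence. Let $\nabla\varphi_U$ be the Brenier map from the normalized measure $\exp(-U)$ to $\mu$. Applying the contraction theorem to this map and its inverse shows that $\varphi_U$, minus its tangent plane at $0$, lies in $\mathcal U$.

The resulting self-map of $\mathcal U$ is continuous, because any subsequential limit of these uniformly Lipschitz maps is the unique Brenier map of the limit. By the Schauder–Tychonoff theorem it has a fixed point $U$. Then $\nabla\varphi_U-\nabla U$ is constant. The constant is zero, since both terms have mean zero under $\exp(-U)$.

Normalize $U$ to obtain $\varphi$. It solves $\det\nabla^2\varphi=\text{const}\cdot\exp(V(\nabla\varphi)-\varphi)$, whose right side is positive and locally Lipschitz. Hence $\varphi$ is locally $C^{2,\alpha}$ (Caffarelli, 1990), and smooth by Schauder estimates.

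**Step 3: test fields.** Identify $x=\nabla\varphi(z)$, and put
$$\tau=\nabla^2\varphi,\qquad\partial_i=\partial/\partial x_i,\qquad\tilde\partial_i=\partial/\partial z_i=\tau_{ij}\partial_j,\qquad C_{ijk}=\tilde\partial_k\tau_{ij}.$$
The tensor $C$ is symmetric. Subscripts on scalar functions denote $x$-derivatives. The adjoints in $L^2(\mu)$ are $\partial_i^*=V_i-\partial_i$ and $\tilde\partial_i^*=x_i-\tilde\partial_i$. They satisfy $\partial_j^*(\tau_{ij}h)=\tilde\partial_i^*h$. Define
$$Lh=\tilde\partial_i^*\partial_ih=\partial_i^*\tilde\partial_ih=x_ih_i-\tau_{ij}h_{ij}.$$
Then $\mathbb E[kLh]=\mathbb E[\nabla k\cdot\tau\nabla h]$ when one factor has compact support. Moreover,
$$\partial_kLh=Lh_k+h_k-(\partial_k\tau_{ij})h_{ij}.\tag{5}$$
Applying $\tilde\partial_k$ to the identity $\partial_j^*\tau_{ij}=x_i$ gives
$$(\tau\,\nabla^2V\,\tau)_{ik}=\tau_{ik}-L\tau_{ik}-(\tau^{-1})_{ac}(\tau^{-1})_{bd}\,C_{abi}C_{cdk}.\tag{6}$$

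For $u\in C_c^\infty$, let $H=\nabla^2u$, $B=\tau H\tau$, $h=Lu-u$ and $W=\tau\nabla h$. By (5),
$$W_i=\tau_{ia}Lu_a-C_{iab}u_{ab}=\partial_j^*B_{ij},\qquad\partial_i^*W_i=L(L-1)u.$$
In particular,
$$\mathbb E\operatorname{tr}(BH)=\mathbb E[W\cdot\nabla u]=\mathbb E[(Lu)(Lu-u)].\tag{7}$$

**Step 4: the tensor inequality.** We claim that
$$\mathbb E[\partial_iW_j\,\partial_jW_i]\ \ge\ I_2:=\mathbb E\operatorname{tr}(\nabla^2V\,B\tau^{-1}B).\tag{8}$$
The matrix $N_{ij}=\tilde\partial_jW_i=\tilde\partial_j\tilde\partial_ih$ is symmetric, and $\partial_iW_j\,\partial_jW_i=\operatorname{tr}((N\tau^{-1})^2)$. Expanding $\operatorname{tr}(((N-B)\tau^{-1})^2)\ge0$ shows that the left side of (8) is at least $2I_1-I_0$, where $I_1=\mathbb E\operatorname{tr}(NH)$ and $I_0=\mathbb E\operatorname{tr}(BH)$.

Integration by parts and (5) give
$$I_1=\mathbb E[W_iLu_i]=\mathbb E[B_{ij}\partial_jLu_i]=I_0+\mathbb E\big[(\tilde\partial_kB_{ij})u_{ijk}-B_{ij}(\partial_j\tau_{ab})u_{abi}\big].$$
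Similarly, (6) gives
$$I_2=I_0-\mathbb E\big[C_{ijk}\partial_k(H\tau H)_{ij}+(\tau^{-1})_{ac}(\tau^{-1})_{bd}C_{abi}C_{cdj}(H\tau H)_{ij}\big].$$

Both brackets are invariant under the change of basis $x\mapsto Px$, $z\mapsto P^{-\top}z$. At a given point we may thus take $\tau=I$ and $H=\operatorname{diag}(\lambda)$. The brackets become, respectively,
$$\sum_{ijk}\big(u_{ijk}^2+\lambda_iC_{ijk}u_{ijk}\big)\quad\text{and}\quad\sum_{ijk}\big(2\lambda_iC_{ijk}u_{ijk}+(\lambda_i\lambda_j+\lambda_i^2)C_{ijk}^2\big).$$
After symmetrizing in $i,j,k$, twice the first plus the second equals
$$\sum_{ijk}\Big[2\Big(u_{ijk}+\tfrac{\lambda_i+\lambda_j+\lambda_k}{3}C_{ijk}\Big)^2+\tfrac{(\lambda_i-\lambda_j)^2+(\lambda_j-\lambda_k)^2+(\lambda_k-\lambda_i)^2}{18}\,C_{ijk}^2\Big]\ge0.$$
Hence $2I_1-I_0-I_2\ge0$, which proves (8).

**Step 5: density.** We show that the functions
$$\partial_i^*(W_i+a_i)=L(L-1)u+a\cdot\nabla V\qquad(u\in C_c^\infty,\ a\in\mathbb R^D)$$
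are dense among the mean-zero functions in $L^2(\mu)$. Let $g$ be orthogonal to all of them. By elliptic regularity, $g$ is smooth and $k=Lg$ satisfies $Lk=k$.

Write $\Gamma(h)=\nabla h\cdot\tau\nabla h$. If $Lh=\theta h$ with $\theta\in\{0,1\}$, and $\zeta\in C_c^\infty$, then $\mathbb E\Gamma(\zeta h)=\mathbb E[h^2\Gamma(\zeta)]+\theta\,\mathbb E[\zeta^2h^2]$. Consequently,
$$\mathbb E[\zeta^2\Gamma(h)]\le4\,\mathbb E[h^2\Gamma(\zeta)]+2\theta\,\mathbb E[\zeta^2h^2].\tag{9}$$

Take cutoffs $\chi(x)=\chi_1(x/n)$, where $0\le\chi_1\le1$ is smooth, compactly supported and equal to 1 on the unit ball. Then $\Gamma(\chi)=O(n^{-2})$, and $L\chi$ is uniformly bounded and tends to zero pointwise.

By (9) with $\zeta=\chi^3$ and the product rule, $\|L(\chi^4k)\|_2\le c_0\|\chi^2k\|_2$ with $c_0$ independent of $n$. Therefore
$$\|\chi^2k\|_2^2=\mathbb E[g\,L(\chi^4k)]\le c_0\|g\|_2\|\chi^2k\|_2.$$
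So $k\in L^2$, and (9) gives $\mathbb E\Gamma(k)<\infty$.

For $u=\chi k$, both $u$ and $Lu$ now tend to $k$ in $L^2$. Then (7) forces $\nabla^2k=0$. Next, $L(g-k)=0$, so (9) shows that $g-k$ is constant. Thus $g$ is affine. Finally, $\mathbb E\nabla g=\mathbb E[g\nabla V]=0$, so $g$ is constant.

**Step 6: conclusion.** Let $Y=W+a$ and $g=\partial_i^*Y_i$. Integration by parts is justified by the Gaussian tails of $\mu$ and gives
$$\mathbb E[Fg]=\mathbb E[Y\cdot\nabla^2\Psi\,X]+\mathbb E[Y\cdot T\nabla\Psi],$$
$$\mathbb Eg^2=\mathbb E[Y\cdot\nabla^2V\,Y]+\mathbb E[\partial_iW_j\,\partial_jW_i].$$
By (3), the constant vector $a$ drops out of $\mathbb E[Y\cdot T\nabla\Psi]$, which therefore equals $\mathbb E\operatorname{tr}(T\,\nabla^2\Psi\,B)$. Using $\nabla^2V\succeq\nabla^2\Psi\succeq0$ and (8), we obtain
$$2\mathbb E[Fg]-\mathbb Eg^2\le\mathbb E[X\cdot\nabla^2\Psi\,X]+\mathbb E\big[2\operatorname{tr}(T\,\nabla^2\Psi\,B)-\operatorname{tr}(\nabla^2\Psi\,B\tau^{-1}B)\big].$$

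The diagonal matrices $T$ and $\nabla^2\Psi$ commute, and
$$\operatorname{tr}\big(\nabla^2\Psi\,(B-T\tau)\tau^{-1}(B-\tau T)\big)\ge0.$$
The last expectation is therefore at most $\mathbb E\operatorname{tr}(T^2\,\nabla^2\Psi\,\tau)=\mathbb E[T^2x\cdot\nabla\Psi]$. By Step 5 we may let $g\to F-\mathbb EF$ in $L^2$. The left side then tends to $\operatorname{Var}F$, which proves (4) and Lemma 3.5. $\square$
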